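# A Trichotomy for Randomized Learning with Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Discriminative Feature Feedback (DFF), a learner justifies each prediction by pointing to an earlier example, and a wrong prediction is answered with a feature that tells the two examples apart. Iverson et al. (2026) exhibited teacher classes that only randomized algorithms can learn, and asked how optimal randomized mistake bounds can be characterized. We classify their growth with the horizon $T$ for every teacher class with a countable history, up to class-dependent constants. In the realizable setting, the optimal bound is $O(1)$, $\Theta(\sqrt T)$ or linear against adaptive adversaries, and $O(\log T)$, $\Theta(\sqrt T)$ or linear against oblivious adversaries. A linear bound always has slope $1$ or $1-1/\ell$ for an integer $\ell$. The rates $\log T$ and $\sqrt T$ are both attained, the latter with three labels but never with two. The same three regimes determine the mistake bound with $k$ exception rounds, up to constant factors for adaptive adversaries and logarithmic factors for oblivious ones. The proofs boost a learner that is good at a single horizon, although only one of its copies can query the teacher in each round.

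**Keywords:** Discriminative Feature Feedback, Online Learning, randomization, adaptivity, boosting

## 1. Introduction

Discriminative Feature Feedback (Dasgupta et al., 2018) extends Online Learning with explanations. The learner predicts that a new example has the same label as some earlier one. If it is wrong, it receives the true label and a feature on which the two examples differ. What the learner finds out therefore depends on what it chose to say.

For deterministic learners, the realizable setting is settled. The DFF dimension of Bar Oz et al. (2025) is the optimal mistake bound, so either the number of mistakes is bounded or a mistake can be forced in every round. In Online Learning, randomized learners also face a dichotomy between bounded and linear mistakes, and it is governed by the same dimension as the deterministic one (Littlestone, 1988; Ben-David et al., 2009).

Iverson et al. (2026) showed that DFF is different. They constructed classes of infinite DFF dimension that a randomized algorithm learns with a constant number of mistakes. They also separated oblivious from adaptive adversaries, by a factor approaching two, when some rounds are exceptions. These results concern particular classes, and they leave open what randomized learning looks like in general. Since a feature can encode arbitrary information, one might expect that any growth rate can be engineered.

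We show that very few can. Our results apply to all teacher classes with a countable history, with no restriction on the examples, labels or features. For the realizable setting, we prove the following.

- **A trichotomy.** Against either adversary, beating $T/2$ at a single horizon implies $O(\sqrt T)$ mistakes at all horizons. Beating a universal threshold of order $\sqrt T$ at a single horizon implies $O(1)$ mistakes for adaptive adversaries and $O(\log T)$ mistakes for oblivious ones.
- **Quantized slopes.** The optimal fraction of mistakes converges to one of $0,\frac12,\frac23,\frac34,\dots,1$.
- **Two new rates.** A class with three labels has optimal bound $\Theta(\sqrt T)$, which is impossible with two labels. A class with two labels has optimal bound $\Theta(\log T)$ against oblivious adversaries and exactly $T/2$ against adaptive ones. Thus sublinear mistakes do not require a finite mistake bound.

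For the setting with $k$ exception rounds, we prove the following.

- **The realizable regime determines the cost of exceptions.** The three regimes give $\Theta(k+1)$, $\Theta(\sqrt{(k+1)T})$ and $\Theta(T)$ for adaptive adversaries. They give $\widetilde\Theta(k+1)$, $\widetilde\Theta(k+\sqrt T)$ and $\Theta(T)$ for oblivious ones.
- **The price of adaptivity.** We determine exactly when the two adversaries are within a constant factor of each other. In all other cases they are polynomially separated.

Constants depend on the class throughout. In particular, we classify mistake bounds and do not determine the regret. The regimes are identified by finite-horizon inequalities, and we do not claim a combinatorial dimension for them.

### Related work

DFF was first studied for a component model (Dasgupta et al., 2018; Dasgupta and Sabato, 2020; Sabato, 2023). General teacher classes are due to Bar Oz et al. (2025), who also handle exceptions by restarting a realizable learner, as we do. Our examples use the device of Iverson et al. (2026), in which some mistakes produce a feature that encodes information about the target and others produce nothing.

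The closest analogue of our theorem is in apple tasting (Helmbold et al., 2000), where the label is seen only after predicting $1$. Raman et al. (2024) proved that the randomized realizable rates there are $\Theta(1)$, $\Theta(\sqrt T)$ and $\Theta(T)$. Chase and Mehalel (2024) extended this to $k$ errors, with middle rates $\widetilde\Theta(k+\sqrt T)$ for randomized learners and $\widetilde\Theta(\sqrt{kT})$ for deterministic ones. Those results concern one fixed feedback rule and rest on Littlestone trees. Here the feedback rule is arbitrary, it is part of the unknown teacher, and learnable classes can have infinite Littlestone dimension. Rates have also been classified for finite partial-monitoring games (Bartók et al., 2014). For label-only feedback, the slopes $1-1/\ell$ follow from list online learning (Moran et al., 2023). Filmus et al. (2024) study the price of adaptivity under bandit feedback.

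Our oblivious learners build on online boosting (Chen et al., 2012; Beygelzimer et al., 2015), with the truncated weights of smooth boosting (Domingo and Watanabe, 2000; Servedio, 2003). Zhang et al. (2019) boost with bandit feedback by passing loss estimates to all weak learners. This is unavailable in DFF, where the feature returned for one explanation may say nothing about another. We also use the conversion of weak learners into lists (Brukhim et al., 2023) and the idea of a detection cascade (Viola and Jones, 2001). The main new ingredient is the scoring rule of Section 6.2, which gives negative cost to wrong votes that are too expensive to test.

## 2. Preliminaries

Let $\mathcal X$ be a domain, $\mathcal Y$ a label set and $\Phi\subseteq\{0,1\}^{\mathcal X}$ a set of features.

**Definition 1 (Bar Oz et al., 2025)** *A teacher is a pair $(f,\psi)$ with $f:\mathcal X\to\mathcal Y$ and $\psi:\mathcal X^2\to\Phi\cup\{\perp\}$. Whenever $f(x)\ne f(\hat x)$, the value $\psi(x,\hat x)$ is a feature that equals $1$ on $x$ and $0$ on $\hat x$.*

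We fix a class $\mathcal T$ of teachers and a non-empty *history* $H\subseteq\mathcal X\times\mathcal Y$ with which all of them agree. We assume that $H$ is countable, which avoids questions of measurability. We also assume that $\mathcal T$ is *non-trivial*, meaning that two of its teachers label some example differently.

An *action* in round $t$ is a pair $(\hat x,\hat y)\in H\cup\{(x_s,y_s):s<t\}$. Each round $t\le T$ proceeds as follows.

- The adversary fixes an example $x_t$, a label $y_t$, and a *reply function* $g_t$ from actions to $\Phi\cup\{\perp\}$.
- The learner sees $x_t$ and draws an action $a_t=(\hat x_t,\hat y_t)$.
- The learner sees $y_t$. If $\hat y_t\ne y_t$, it makes a mistake and also sees the reply $g_t(a_t)$.

A teacher prescribes the label $f(x_t)$ and the replies $g_t(\hat x,\hat y)=\psi(x_t,\hat x)$. As in Iverson et al. (2026), we consider two adversaries with $k$ exceptions.

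An *oblivious* adversary fixes all triples $(x_t,y_t,g_t)$ in advance, and all but $k$ of them are prescribed by one teacher in $\mathcal T$. An *adaptive* adversary chooses each triple as a function of the transcript so far. Every transcript that it can produce must agree with some teacher in $\mathcal T$ in all but $k$ rounds. In both cases we call the remaining rounds *exception rounds*, and we require nothing of their labels or replies.

Let $\mathcal M_k^{\rm obl}(T)\le\mathcal M_k^{\rm adapt}(T)$ be the optimal worst-case expected numbers of mistakes for learners that know $T$ and $k$. We omit $k$ in the *realizable* setting $k=0$. Asymptotic statements are for $T\ge2$ and $0\le k<T$, with constants that depend only on $(\mathcal T,H)$. A tilde hides powers of $\log T$.

By conditioning on the transcript, any learner can be described as a map from a transcript and a new example to a distribution over actions. Guarantees extend to randomized adversaries by averaging.

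## 3. Main Results

Table 1 summarizes the classification. All results in this section assume a non-trivial class and a countable history. A class may fall in different regimes for the two adversaries.

| Setting | easy | intermediate | unlearnable |
|---|---|---|---|
| adaptive, realizable | $\Theta(1)$ | $\Theta(\sqrt T)$ | $(1-\frac1\ell)T+O(\sqrt T)$ |
| oblivious, realizable | $O(\log T)$ | $\Theta(\sqrt T)$ | $(1-\frac1\ell)T+O(\sqrt{T\log T})$ |
| adaptive, $k$ exceptions | $\Theta(k+1)$ | $\Theta(\sqrt{(k+1)T})$ | $\Theta(T)$ |
| oblivious, $k$ exceptions | $\widetilde\Theta(k+1)$ | $\widetilde\Theta(k+\sqrt T)$ | $\Theta(T)$ |

*Table 1: The possible optimal mistake bounds of randomized learners. Here $\ell\in\{2,3,\dots,\infty\}$.*

**Theorem 2 (Trichotomy)** *For each of the two adversaries, exactly one of the following holds.*

- *(Easy.) $\mathcal M^{\rm adapt}(T)=O(1)$, respectively $\mathcal M^{\rm obl}(T)=O(\log T)$.*
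- *(Intermediate.) $\mathcal M(T)=\Theta(\sqrt T)$. Moreover, for all $T\ge4$, $\mathcal M^{\rm adapt}(T)\ge\sqrt T/3$, respectively $\mathcal M^{\rm obl}(T)\ge\sqrt T-1$.*
- *(Unlearnable.) $\mathcal M(T)\ge T/2$ for all $T$.*

*If $|\mathcal Y|=2$, the intermediate regime does not occur.*

**Theorem 3 (Slopes)** *For each adversary there is an $\ell\in\{1,2,\dots,\infty\}$ such that $\mathcal M(T)-(1-1/\ell)T$ is non-negative for all $T$. This difference is $O(\sqrt T)$ in the adaptive case and $O(\sqrt{T\log T})$ in the oblivious case.*

**Theorem 4 (Exceptions)** *Against adaptive adversaries, easy classes satisfy $\mathcal M_k^{\rm adapt}(T)=\Theta(k+1)$, and intermediate classes satisfy $\mathcal M_k^{\rm adapt}(T)=\Theta(\sqrt{(k+1)T})$. Against oblivious adversaries, $\mathcal M_k^{\rm obl}(T)$ lies between $\Omega(k+1)$ and $O(k+\log T)$ for easy classes, and between $\Omega(k+\sqrt T)$ and $O(k+\sqrt{T\log T})$ for intermediate classes.*

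Neither the middle regime nor the logarithm can be removed from Theorem 2.

**Theorem 5 (Tightness)** *There are two classes with countable domains and histories of size three, as follows. The first has three labels and is intermediate for both adversaries. The second has two labels, and satisfies $\mathcal M^{\rm obl}(T)=\Theta(\log T)$ and $\mathcal M^{\rm adapt}(T)=T/2$.*

**Corollary 6 (Price of adaptivity)** *The ratio $\max_{k<T}\mathcal M_k^{\rm adapt}(T)/\mathcal M_k^{\rm obl}(T)$ is bounded if and only if the class is easy for adaptive adversaries or unlearnable for oblivious ones. Otherwise it is $\widetilde\Theta(T^{1/4})$, $\widetilde\Theta(T^{1/2})$ or $\widetilde\Theta(T)$.*

The proofs of Theorems 2–4 never use the fact that replies are Boolean features. They hold for teachers whose replies lie in an arbitrary set.

Section 4 gives the examples. Sections 5 and 6 prove the boosting theorems, and Section 7 derives the results above from them.

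## 4. Two new rates in the realizable setting

In both examples, the domain consists of $\mathbb N$, a disjoint copy $\{z':z\in\mathbb N\}$, and three history examples. The labeling functions are arbitrary $\{0,1\}$-valued functions on $\mathbb N$, equal $0$ on the copy, and agree with the history.

A reply on $x\in\mathbb N$ *carries* a set $S\subseteq\mathbb N$ if it is the indicator of $\{x\}\cup\{z':z\in S\}$. Such a feature separates $x$ from every history example. Every reply not specified below is the indicator of $\{x\}$.

### 4.1. An example with three labels

Let $H=\{(\star_0,0),(\star_1,1),(\star_2,2)\}$. The class $\mathcal T_{\rm sqrt}$ has one teacher for each labeling $f$. If $x\in\mathbb N$, $f(x)=1$ and the explanation is $\star_2$, the reply carries $\{z\in\mathbb N:f(z)=1\}$, which reveals $f$.

**Lemma 7** *For $\mathcal T_{\rm sqrt}$ and $T\ge4$, we have $\sqrt T/2\le\mathcal M^{\rm obl}(T)\le\mathcal M^{\rm adapt}(T)\le2\sqrt T$.*

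**Proof** Let $p=T^{-1/2}$. Labels outside $\mathbb N$ are known. On $\mathbb N$, until $f$ is revealed, play $\star_2$ with probability $p$ and $\star_0$ otherwise. In expectation this makes at most $pT$ mistakes on zeros and at most $1/p$ mistakes on ones.

For the lower bound, let $x_t=t$, and let the labels be independently $1$ with probability $p$. Let $r$ be the probability that $f$ is revealed, and consider the rounds that begin before this happens. Each play of $\star_2$ is a mistake and reveals $f$ with probability $p$, so the expected number of mistakes is at least $r/p$. Every prediction in these rounds errs with probability at least $p$, so the expected number is also at least $(1-r)pT$. One of these two quantities is at least $\sqrt T/2$. ∎

### 4.2. An example with two labels

Let $H=\{(\star_0^0,0),(\star_0^1,0),(\star_1,1)\}$. The class $\mathcal T_{\log}$ has one teacher for each labeling $f$ and each $\sigma:\mathbb N^2\to\{0,1\}$. If $x\in\mathbb N$, $f(x)=1$ and the explanation is $\star_0^a$, the reply carries the *hint*
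$$\{z\in\mathbb N: f(z)=0,\ \sigma(x,z)=a\}.$$

**Lemma 8** *For $\mathcal T_{\log}$, we have $(\frac12-o(1))\log_2T\le\mathcal M^{\rm obl}(T)\le\log_2T+2$.*

**Proof** On $\mathbb N$, play $\star_0^a$ with a fresh uniform bit $a$ until $\lceil\log_2T\rceil$ mistakes have been made. Each of them yields a hint. Afterwards, predict $0$ exactly on the examples that appeared in a hint. A fixed example with label $0$ is missed by each hint independently with probability $1/2$. Hence at most one further mistake is made in expectation.

For the lower bound, let $T\ge4$, $p=T^{-1/2}$ and $J=\lfloor\frac12\log_2T\rfloor$. Let $x_t=t$. Let $f(1),\dots,f(T)$ be independently $1$ with probability $p$, let $f(z)=1$ for $z>T$, and let $\sigma$ consist of independent uniform bits.

Fix a deterministic learner and a transcript of $t-1$ rounds that contains $h<J$ hints. The event of seeing this transcript is an intersection of events that each involve one of the independent pairs $(f(z),\sigma(\cdot,z))$. So the conditional probability that $f(t)=1$ is zero if $t$ appeared in a hint, and otherwise it is
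$$\frac{p}{p+(1-p)2^{-h}}\le\frac12 .$$
Either prediction therefore errs with at least the conditional probability that $f(t)=1$.

Thus the expected number of mistakes is at least the expected number of ones in rounds that begin with fewer than $J$ hints. Each hint requires a one, so these rounds include the first $J$ ones. This gives the bound $\mathbb E\min\{J,\mathrm{Bin}(T,p)\}=(1-o(1))J$. ∎

## 5. Randomized learners against adaptive adversaries

**Theorem 9** *Let $n,\ell\ge1$ and $0\le j<n$ be integers.*

*(a) If $\mathcal M^{\rm adapt}(n)<\frac{\ell}{\ell+1}n$, then $\mathcal M_k^{\rm adapt}(T)\le(1-\frac1\ell)T+O(\sqrt{(k+1)T})$.*

*(b) If $\mathcal M_j^{\rm adapt}(n)<\frac13\sqrt{(j+1)n}$, then $\mathcal M_k^{\rm adapt}(T)=O(k+1)$.*

*(c) If $|\mathcal Y|=2$ and $\mathcal M^{\rm adapt}(n)<n/2$, then $\mathcal M_k^{\rm adapt}(T)=O(k+1)$.*

Let $W$ be a learner with horizon $n$ that makes at most $m$ expected mistakes against adaptive adversaries with $j$ exceptions. We take $j=0$ in parts (a) and (c). In each part, we choose $m$ strictly below the stated threshold.

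Our learner keeps one copy of $W$ with its own transcript. Let $\pi_t$ be the copy's action distribution on $x_t$, and let $\pi_t(y)$ be the probability that it predicts $y$. In each round we draw $a\sim\pi_t$. To *feed* the round is to append $x_t$, $a$, $y_t$ and, if $a$ is wrong, a reply to the copy's transcript. The decision to feed may depend on $y_t$, but never on $a$.

If $a$ is wrong and we played it, we append the *genuine* reply. If it is wrong and we did not play it, we append $\perp$ and record a *failure*. An *epoch* ends after $n$ fed rounds or $j+1$ failures, and the copy's transcript is then erased.

Call a fed round *valid* if some teacher in $\mathcal T$ agrees with its label and with all labels and genuine replies fed earlier in the epoch. Validity is determined before $a$ is drawn. Call an epoch *wasted* if it ends and all its fed rounds are valid. The next lemma is proved in Appendix A.

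**Lemma 10** *Given the past at the start of an epoch, the expected sum of $1-\pi_t(y_t)$ over its valid rounds is at most $m$. Moreover, suppose that every epoch is wasted with conditional probability at most $\rho<1$. Then, against an adaptive adversary with $k$ exceptions, the expected total number of fed rounds is at most $n(k+1)/(1-\rho)$.*

**Proof of Theorem 9** (a) Let $L_t$ consist of the $\ell$ most likely labels in the support of $\pi_t$, or of all of them if there are fewer. With probability $\delta=\sqrt{(k+1)/T}$, play $a$, and feed the round if $y_t\notin L_t$. With the remaining probability, predict a uniform element of $L_t$ and do not feed.

There are no failures, and every fed round has $\pi_t(y_t)\le1/(\ell+1)$. By Lemma 10 and Markov's inequality, we can take $\rho=\frac{(\ell+1)m}{\ell n}<1$. The expected number of fed rounds equals $\delta\,\mathbb E|\{t:y_t\notin L_t\}|$. So the expected number of mistakes is at most
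$$\Bigl(1-\frac1\ell\Bigr)T+\delta T+\frac{n(k+1)}{(1-\rho)\delta}.$$

(b) Let $\kappa=\frac12\sqrt{(j+1)/n}\le\frac12$, and let $v_t$ be a most likely label under $\pi_t$.

- If $\pi_t(v_t)\le1-\kappa$, play $a$ and feed the round.
- Otherwise, play $a$ if its label is $v_t$, and play some action with label $v_t$ if it is not. Feed the round if $y_t\ne v_t$.

All our mistakes occur in fed rounds, and every fed round has $1-\pi_t(y_t)\ge\kappa$. Failures occur only under the second rule. A round fed under that rule has $1-\pi_t(y_t)\ge\frac12$, and fails with probability at most $\kappa$.

By Lemma 10, an epoch therefore has in expectation at most $m/\kappa$ valid rounds, and at most $2\kappa m$ failures in valid rounds. It is wasted with probability at most
$$\rho=\frac{m}{\kappa n}+\frac{2\kappa m}{j+1}=\frac{3m}{\sqrt{(j+1)n}}<1 .$$
The second part of Lemma 10 gives the claim.

(c) Use the second rule of (b) in every round. With two labels, a wrong action in a fed round has label $v_t$, so it was played, and there are no failures. Every fed round has $1-\pi_t(y_t)\ge\frac12$, so we can take $\rho=2m/n<1$. ∎

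## 6. Randomized learners against oblivious adversaries

**Theorem 11** *Let $n,\ell\ge1$ be integers.*

*(a) If $\mathcal M^{\rm obl}(n)<\frac{\ell}{\ell+1}n$, then $\mathcal M_k^{\rm obl}(T)\le(1-\frac1\ell)T+O(k+\sqrt{T\log T})$.*

*(b) If $n\ge4$ and $\mathcal M^{\rm obl}(n)<\sqrt n-1$, then $\mathcal M_k^{\rm obl}(T)=O(k+\log T)$.*

*(c) If $|\mathcal Y|=2$ and $\mathcal M^{\rm obl}(n)<n/2$, then $\mathcal M_k^{\rm obl}(T)=O(k+\log T)$.*

*(d) If $\mathcal M^{\rm obl}(n)<n/2$, then $\mathcal M^{\rm obl}(T)=O(\sqrt T)$.*

The method of Section 5 selects the input of $W$ according to the state of $W$. This voids an oblivious guarantee, and Lemma 8 shows that the method cannot be repaired without loss. We instead use many ordered copies, and let the input of each copy be selected by the earlier ones.

Throughout this section, $W$ has horizon $n$ and makes at most $m>0$ expected mistakes against realizable oblivious adversaries. We write $\varepsilon=m/n$ and fix an oblivious adversary with $k$ exceptions. We may assume that $T$ exceeds any class-dependent constant.

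### 6.1. Boosting with one query per round

Algorithm 1 is a template. It has *rates* $\lambda_i>0$ with $\sum_i\lambda_i\le1$, and it needs rules for the thresholds $q_{t,i}$, the weights $w_{t,i}$ and a default prediction.

---

**Algorithm 1** Ordered copies of $W$, round $t$

1. Each copy $i$ draws an action $a_{t,i}$ given $x_t$ and its own transcript, using private randomness. The label of this action is the *vote* $v_{t,i}$.
2. Compute $q_{t,i}\in[0,1]$ as a function of $v_{t,1},\dots,v_{t,i}$.
3. Draw $I_t$, equal to $i$ with probability $\lambda_i$ and to $0$ with the remaining probability. Independently draw $U_t$ uniformly from $(0,1]$.
4. If $I_t=i\ge1$ and $U_t\le q_{t,i}$, *explore* by playing $a_{t,i}$. Otherwise play the default prediction.
5. Observe $y_t$. Compute $w_{t,i}\in[0,1]$ as a function of $y_t$ and $v_{t,1},\dots,v_{t,i-1}$.
6. If $I_t=i\ge1$ and $U_t\le w_{t,i}$, the round is *selected* for copy $i$. In that case:
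   - If $v_{t,i}=y_t$ or we explored, append the round to the copy's transcript, with action $a_{t,i}$. Erase the transcript if it now has $n$ rounds.
   - Otherwise, record a *failure* and erase the transcript.

---

Define the *cost* of a vote as
$$c_{t,i}=\mathbf 1\{v_{t,i}\ne y_t\}\Bigl(1-m\bigl(1-q_{t,i}/w_{t,i}\bigr)_+\Bigr),$$
where the positive part is read as $0$ if $w_{t,i}=0$. When $q_{t,i}\ge w_{t,i}$, the cost is the indicator of a wrong vote. Otherwise it is reduced to pay for the possible restart.

**Lemma 12** *For every copy $i$, we have $\mathbb E\sum_t w_{t,i}(c_{t,i}-\varepsilon)\le m/\lambda_i+nk$.*

**Proof** Condition on all pairs $(I_t,U_t)$ and on the private randomness of copies $1,\dots,i-1$. By induction over the copies, this determines all their votes. It therefore determines the rounds selected for copy $i$.

On this fixed sequence, copy $i$ runs $W$ and restarts from time to time. Given its starting point, each run makes at most $m$ wrong votes in expectation before its first exception round. Each run that contains an exception round makes at most $n$ further wrong votes.

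Let $A$, $B$ and $F$ be the numbers of selected rounds, selected rounds with a wrong vote, and failures. There are at most $1+A/n+F$ runs, and at most $\lambda_ik$ exception rounds are selected in expectation. Removing the conditioning gives
$$\mathbb EB\le m+\varepsilon\,\mathbb EA+m\,\mathbb EF+n\lambda_ik .$$

The pair $(I_t,U_t)$ is independent of the votes in round $t$. Writing $e_t=\mathbf 1\{v_{t,i}\ne y_t\}$, we get
$$\mathbb EA=\lambda_i\mathbb E\sum_tw_{t,i},\qquad \mathbb EB=\lambda_i\mathbb E\sum_tw_{t,i}e_t,\qquad \mathbb EF=\lambda_i\mathbb E\sum_t(w_{t,i}-q_{t,i})_+e_t .$$
Substituting and dividing by $\lambda_i$ proves the lemma. ∎

We now choose the weights. For $\alpha\in(\varepsilon,1)$, set
$$b=\max\{1,m\},\quad \gamma=\frac{\alpha-\varepsilon}{4},\quad \theta=\varepsilon+2\gamma,\quad \eta=\frac{\gamma}{b^2},\quad \omega(z)=\min\{1,e^{\eta z}\}.$$

A *block* with accuracy $\beta\in(0,1/e]$ consists of $N=\lceil\ln(1/\beta)/(\eta\gamma)\rceil$ consecutive copies with a common rate $\lambda$. We index them by $1,\dots,N$. The block has *importances* $u_t\in[0,1]$, which are functions of $y_t$ and the round-$t$ votes of the copies before the block. Its weights are
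$$w_{t,i}=u_t\,\omega(z_{t,i-1}),\qquad\text{where}\quad z_{t,i}=\frac{\ln\beta}{\eta}+\sum_{r\le i}(c_{t,r}-\theta).$$

**Lemma 13** *Every block satisfies*
$$\mathbb E\sum_tu_t\mathbf 1\Bigl\{\sum_{i\le N}c_{t,i}\ge\alpha N\Bigr\}+\frac1N\,\mathbb E\sum_{t,i}w_{t,i}\ \le\ \beta\,\mathbb E\sum_tu_t+\frac{m/\lambda+nk}{\gamma}.$$

**Proof** Let $\Psi(z)=\int_{-\infty}^z\omega$. Then $\Psi(z)\ge\max\{z,0\}$ and $\Psi(z_{t,0})=\beta/\eta$. For $\eta|s|\le1$ we have $|\omega(z+s)-\omega(z)|\le2\eta|s|\,\omega(z)$, and hence
$$\Psi(z+s)\le\Psi(z)+\omega(z)(s+\eta s^2).$$
Since $c_{t,i}\in[1-b,1]$, we have $|c_{t,i}-\theta|\le b\le1/\eta$. Therefore
$$u_t\Psi(z_{t,i})\le u_t\Psi(z_{t,i-1})+w_{t,i}(c_{t,i}-\varepsilon)-\gamma w_{t,i}.$$
Summing over $t$ and $i$ and applying Lemma 12 yields
$$\mathbb E\sum_tu_t\Psi(z_{t,N})+\gamma\,\mathbb E\sum_{t,i}w_{t,i}\le\frac\beta\eta\,\mathbb E\sum_tu_t+N\Bigl(\frac m\lambda+nk\Bigr).$$
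If $\sum_ic_{t,i}\ge\alpha N$, then $z_{t,N}\ge2\gamma N-\ln(1/\beta)/\eta\ge\gamma N$. Divide by $\gamma N$ and use $\eta\gamma N\ge1$. ∎

**Proof of Theorem 11(a)** Take $\alpha=\ell/(\ell+1)$, and choose $W$ with $\varepsilon<\alpha$. Use one block with $\beta=1/T$, $u_t=1$, $q_{t,i}=1$ and $\lambda=(NT)^{-1/2}$. Then $N=O(\log T)$, and $N\lambda\le1$ for large $T$.

The default prediction is uniform over the $\ell$ labels with the most votes, or over all voted labels if there are fewer. If $y_t$ is not among them, at least $\alpha N$ votes are wrong. By Lemma 13, the expected number of mistakes is at most
$$\Bigl(1-\frac1\ell\Bigr)T+N\lambda T+1+\frac{m/\lambda+nk}{\gamma}=\Bigl(1-\frac1\ell\Bigr)T+O\bigl(k+\sqrt{T\log T}\bigr).\qquad∎$$

### 6.2. From below $\sqrt n$ to $\log T$

To reach $O(\log T)$, we can afford an exploration only if any mistake it causes is selected for training. But the weight of a round depends on its label, which is not yet known. We therefore explore according to the *smallest* weight among the labels that would make the vote wrong. With three or more labels this causes failures, so some wrong votes receive negative cost. We show that a winner still emerges.

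Use one block with $\beta=1/T$, $u_t=1$ and $\lambda=1/N$. Fix a round and omit the index $t$. Each label $y$ gets a *score* $s_i(y)$, which is the total cost of the first $i$ votes if $y$ is the true label. Explicitly, let $s_0\equiv0$ and $\omega_i(s)=\omega(\eta^{-1}\ln\beta+s-(i-1)\theta)$, and set
$$q_i=\min_{y\ne v_i}\omega_i(s_{i-1}(y)),$$
$$s_i(y)=s_{i-1}(y)+\mathbf 1\{y\ne v_i\}\Bigl(1-m+\frac{m\,q_i}{\omega_i(s_{i-1}(y))}\Bigr).$$
Labels without votes share one score, so all minima are attained. The default prediction is a label with the least final score among those that received a vote. The next lemma is proved in Appendix B.

**Lemma 14** *If $m\ge1$, every label $y$ other than the default has $s_N(y)\ge N/(m+1)$. If $|\mathcal Y|=2$, the other label has $s_N(y)\ge N/2$, for any $m$.*

**Proof of Theorem 11(b) and (c)** In (b), take $m=\sqrt n-1\ge1$ and $\alpha=1/(m+1)$. Then $\varepsilon<\alpha$, because $m(m+1)<n$. In (c), take $m<n/2$ and $\alpha=1/2$.

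If the default is wrong, Lemma 14 gives $\sum_ic_{t,i}=s_N(y_t)\ge\alpha N$. If a vote is wrong, then $q_{t,i}\le w_{t,i}$. So explorations cause at most $\frac1N\mathbb E\sum_{t,i}w_{t,i}$ mistakes in expectation.

The left-hand side of Lemma 13 thus bounds the expected total number of mistakes. The right-hand side is $1+(mN+nk)/\gamma=O(k+\log T)$. ∎

### 6.3. Removing the logarithm from the middle regime

Let $k=0$, $m<n/2$ and $\alpha=1/2$. In part (a), the logarithm arises because $\Theta(\log T)$ copies each explore on all rounds. We avoid it by first narrowing down the rounds on which the current prediction is likely to be wrong.

A *guess* $G_t$ is a function of the round-$t$ votes whose value is a voted label or a label in $H$. The next lemma is proved in Appendix C.

**Lemma 15** *Suppose that some copies define a guess that is wrong in at most $D$ rounds in expectation, where $\sqrt T\le D\le T$. One can append copies of total rate $O(\log^4T/D)$ such that, provided all rates sum to at most $1$, the following hold. The new copies explore $O(T/D)$ times in expectation, and they define a guess that is wrong in at most $D/2$ rounds in expectation.*

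**Proof of Theorem 11(d)** Start with a constant guess from $H$. Apply Lemma 15 with $D=T,T/2,T/4,\dots$ for as long as $D\ge\sqrt T$. Appending copies does not change the law of the earlier ones. The total rate is $O(\log^4T/\sqrt T)$, which is at most $1$ for large $T$.

Use the last guess as the default prediction. It is wrong at most $\sqrt T$ times in expectation. The expected numbers of explorations form a geometric sum that is $O(\sqrt T)$. ∎

## 7. Proofs of the main results

We first note that $\mathcal M_k^{\rm obl}(T)\ge(k+1)/2$ for $k<T$. Present an example on which two teachers disagree. In each of the first $k+1$ rounds, answer by one of the two at random, and afterwards follow the teacher of the first round. There are at most $k$ exceptions, and each of the first $k+1$ predictions errs with probability at least $1/2$.

**Proof of Theorems 2 and 4** Consider adaptive adversaries. If the hypothesis of Theorem 9(b) holds for some $j$ and $n$, the class is easy and $\mathcal M_k^{\rm adapt}(T)=\Theta(k+1)$. Otherwise $\mathcal M_k^{\rm adapt}(T)\ge\frac13\sqrt{(k+1)T}$ for all $k<T$. In that case either the class is unlearnable, or Theorem 9(a) applies with $\ell=1$ and gives a matching upper bound.

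Now consider oblivious adversaries. If the hypothesis of Theorem 11(b) holds for some $n$, the class is easy and $\mathcal M_k^{\rm obl}(T)=O(k+\log T)$. Otherwise $\mathcal M^{\rm obl}(T)\ge\sqrt T-1$ for all $T\ge4$, so $\mathcal M_k^{\rm obl}(T)=\Omega(k+\sqrt T)$. In that case either the class is unlearnable, or Theorem 11(d) and Theorem 11(a) with $\ell=1$ give the upper bounds.

With two labels, part (c) of each theorem shows that a class that is not unlearnable is easy. ∎

**Proof of Theorem 3** Let $\ell$ be the least positive integer such that $\mathcal M(n)<\frac{\ell}{\ell+1}n$ for some $n$. If there is none, then $\mathcal M(T)=T$ for all $T$, and we take $\ell=\infty$. Otherwise, minimality gives $\mathcal M(T)\ge(1-1/\ell)T$ for all $T$. Theorems 9(a) and 11(a) give the upper bounds. ∎

**Proof of Theorem 5** Lemmas 7 and 8 give everything except the adaptive bound for $\mathcal T_{\log}$. By Lemma 8, this bound tends to infinity. There are two labels, so Theorem 2 shows that it is at least $T/2$. Uniform guessing attains $T/2$. ∎

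**Proof of Corollary 6** If the class is adaptively easy, both bounds are $\Theta(k+1)$. If it is obliviously unlearnable, both are $\Theta(T)$. If it is intermediate for both adversaries, the ratio is $\widetilde\Theta\bigl(\sqrt{(k+1)T}/(k+\sqrt T)\bigr)$, whose maximum over $k$ is $\widetilde\Theta(T^{1/4})$.

In the remaining cases, the adaptive regime is strictly harder than the oblivious one. Table 1 then gives $\widetilde\Theta(\sqrt T)$ if the regimes are adjacent, and $\widetilde\Theta(T)$ if they are not. ∎

## Appendix A. Proof of Lemma 10

Fix the past at the start of an epoch. We construct a randomized adaptive adversary for $W$. It simulates our learner and the real adversary, and it makes the draws from $\pi_t$ by itself in rounds that are not fed. In a valid fed round, it presents $x_t$ to $W$ with label $y_t$, and uses the action of $W$ as the draw $a$. This reproduces the law of the epoch, because feeding and validity do not depend on $a$.

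If the action is wrong, the adversary replies as follows.

- For each of the first $j$ failures, it replies $\perp$.
- It passes on a genuine reply if some teacher in $\mathcal T$ agrees with this reply and with all labels and genuine replies of the epoch so far.
- In any other case, it abandons the simulation. It takes a teacher that witnesses the validity of the current round, and follows that teacher from this reply onwards.

It also abandons the simulation when the epoch or the horizon ends, or when the next fed round is invalid. It then follows a teacher that agrees with all labels and genuine replies passed on so far. Such a teacher exists by construction.

Every transcript of this adversary agrees with a teacher in $\mathcal T$ outside at most $j$ rounds. So $W$ makes at most $m$ mistakes against it in expectation. Every valid round of the epoch is presented to $W$: after an inconsistent genuine reply no round of the epoch is valid, and failure number $j+1$ ends the epoch. In each valid round, $W$ errs with conditional probability $1-\pi_t(y_t)$. This proves the first claim.

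For the second claim, let $J\le T+1$ be the number of epochs started. Fix a teacher that agrees with the full transcript outside at most $k$ rounds. An epoch with an invalid round contains one of those rounds. Every epoch but the last has ended, so
$$J\le1+k+(\text{number of wasted epochs}).$$
The last term has expectation at most $\rho\,\mathbb EJ$. Hence $\mathbb EJ\le(k+1)/(1-\rho)$, and each epoch has at most $n$ fed rounds. ∎

## Appendix B. Proof of Lemma 14

With two labels, $s_N(y)$ is the number of votes against $y$, and the claim is immediate. Now let $m\ge1$.

Consider one step, with vote $v$, and let $s_*$ be the least score of a label other than $v$. The score of $v$ is unchanged. All other scores are transformed by
$$\varphi(s)=s+1-m+\frac{m\,\omega_i(s_*)}{\omega_i(s)},\qquad s\ge s_* .$$
We have $\varphi(s_*)=s_*+1$ and $\varphi(s)\ge s+1-m$. Moreover, $\omega_i'\le\eta\,\omega_i$ and $\omega_i(s_*)\le\omega_i(s)$, so $\varphi'\ge1-m\eta\ge0$ except possibly at one point. Since $\varphi$ is continuous, it is non-decreasing.

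Let $s^{(1)}\le s^{(2)}$ be the two smallest scores before the step, counted with multiplicity. We claim that the step increases
$$V=m\,s^{(1)}+s^{(2)}$$
by at least $1$.

Suppose first that $v$ has score $s^{(1)}$. Then $s_*=s^{(2)}$, and after the step all other labels have score at least $s^{(2)}+1$. The claim follows.

Otherwise, let $y_1\ne v$ have score $s^{(1)}=s_*$. After the step, $y_1$ has score $s^{(1)}+1$, which is minimal among the labels other than $v$. Every label other than $y_1$ has score at least $s^{(2)}+1-m$, and $v$ has score at least $s^{(2)}$. If $y_1$ still has the least score, the new value of $V$ is at least
$$m(s^{(1)}+1)+s^{(2)}+1-m=V+1 .$$
If it does not, then $v$ has the least score and $y_1$ the second least. The new value is then at least $m\,s^{(2)}+s^{(1)}+1\ge V+1$. This proves the claim.

Initially $V=0$. After $N$ steps, the second smallest score is therefore at least $N/(m+1)$. It remains to show that for every label $y$ other than the default, some other label has a final score that is no larger.

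If $y$ received a vote, the default is such a label. If $y$ received no vote, we show by induction that such a label exists after every step. Initially all scores are equal. Consider a step with vote $v\ne y$. If some label outside $\{v,y\}$ has score at most that of $y$, the monotonicity of $\varphi$ preserves this. Otherwise, $v$ has score at most that of $y$ by the induction hypothesis, and $y$ has score $s_*$. Then the score of $y$ increases by $1$ and the score of $v$ is unchanged. ∎

## Appendix C. Proof of Lemma 15

Let $G_t$ be the given guess, and let $J=\lceil\log_2(T/D)\rceil+1$. We append blocks $h=1,\dots,J$ with
$$\beta_h=\frac1{12h^2},\qquad \lambda_h=\frac{m}{\gamma\beta_hD},\qquad \mu_h=\min\{1,\,2^{h-1}D/T\}.$$
Block $h$ has accuracy $\beta_h$, rate $\lambda_h$, and $N_h=O(\log(h+1))$ copies. The total rate is $\sum_hN_h\lambda_h=O(J^4/D)$. Note that $\mu_J=1$, that $\mu_{h+1}\le2\mu_h$, and that $\mu_h\ge2^{h-2}D/T$ for $h\le J$.

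Let $P_{t,h}$ be a label with the most votes in block $h$. Define nested sets of rounds by
$$S_1=\{1,\dots,T\},\qquad S_{h+1}=\{t\in S_h:P_{t,h}\ne G_t\}.$$
Whether $t\in S_h$ depends only on the round-$t$ votes before block $h$. The copies in block $h$ use the threshold $q=\mathbf 1\{t\in S_h\}$ and the importance
$$u_{t,h}=\mathbf 1\{t\in S_h\}\cdot\begin{cases}1&\text{if }G_t\ne y_t,\\ \mu_h&\text{if }G_t=y_t.\end{cases}$$

The weights never exceed the thresholds, so each cost is the indicator of a wrong vote. If $P_{t,h}\ne y_t$, at least half of the block's votes are wrong. Lemma 13 therefore gives
$$\mathbb E\sum_tu_{t,h}\mathbf 1\{P_{t,h}\ne y_t\}\le\beta_h\,\mathbb E\sum_tu_{t,h}+\beta_hD.\tag{1}$$

We claim that $\mathbb E\sum_tu_{t,h}\le2D$ for every $h$, so that the right-hand side of (1) is at most $3\beta_hD$. The rounds with $G_t\ne y_t$ contribute at most $D$ by assumption. For $h=1$, the other rounds contribute at most $\mu_1T=D$. For the induction step, a round in $S_{h+1}$ with $G_t=y_t$ has $P_{t,h}\ne y_t$ and $u_{t,h+1}\le2u_{t,h}$. By (1), these rounds contribute at most $6\beta_hD\le D$. This proves the claim.

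The new guess is $P_{t,J}$ if $t\in S_J$, and $G_t$ otherwise. Suppose that it is wrong in round $t$. If $t\in S_J$, then $P_{t,J}\ne y_t$ and $u_{t,J}=1$. Otherwise $t\in S_h\setminus S_{h+1}$ for some $h<J$, so $P_{t,h}=G_t\ne y_t$ and $u_{t,h}=1$. In both cases, the round contributes $1$ to the sum in (1) for some $h$. The expected number of wrong guesses is thus at most
$$3D\sum_h\beta_h\le\frac{\pi^2}{24}D\le\frac D2 .$$

Finally, $\mu_h|S_h|\le\sum_tu_{t,h}$, so $\mathbb E|S_h|\le2D/\mu_h\le8T2^{-h}$. The expected number of explorations by the new copies is
$$\sum_hN_h\lambda_h\,\mathbb E|S_h|=O\Bigl(\frac TD\sum_{h\ge1}h^2\log(h+1)\,2^{-h}\Bigr)=O(T/D).\qquad∎$$
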